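# A Short Proof of the Missing Piece Syndrome Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peer-to-peer file sharing model of Hajek and Zhu, peers arrive empty, collect pieces of a file through uniformly random contacts with one another and with a fixed seed, and leave once they have every piece. Hajek and Zhu proved that the system is transient if the arrival rate exceeds the seeding rate, and positive recurrent with finite mean population if the arrival rate is below the seeding rate. This paper proves each half by one drift calculation. Transience follows from a sum of two exponentials, with no coupling, branching process, or auxiliary queue. Positive recurrence follows from a telescoping sum that is valid at every state and gives an explicit bound on the mean population. The same calculations cover piece selection policies that always select a useful piece when there is one, and, with the threshold multiplied by $1-1/q$, random linear network coding over $\mathbb F_q$. The case of arrival rate equal to the threshold is not treated.

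## I. Introduction

A peer-to-peer network such as BitTorrent splits a file into pieces, so that a peer can begin serving others before its own download is finished. Each new peer therefore brings upload capacity as well as demand. That capacity is of little use, however, when nearly all peers are waiting for the same last piece. Newcomers soon join the waiting crowd, peers that obtain the rare piece soon leave, and the seed is left to do almost all the work. Hajek and Zhu [1] named this the *missing piece syndrome*. They showed that it determines the stability region of a basic Markov model: with arrival rate $\lambda$ and seeding rate $U_s$, the system is stable for $\lambda<U_s$ and unstable for $\lambda>U_s$.

This paper gives a simpler proof of their theorem, for all the parameter values it covers. The two halves are simplified as follows.

- *Instability.* The proof in [1] modifies the transition rates, dominates one group of peers by an $M/GI/\infty$ queue, and dominates another by a branching system. It then uses a maximal inequality for the queue, second moments of $M/GI/1$ busy periods, and Kingman's bound. Here all of this is replaced by one explicit function of the state, whose drift is read from a table with five rows.
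- *Stability.* The proof in [1] divides the state space into two regions and estimates the drift of a quadratic function asymptotically in each. Here a shift of the quadratic produces one inequality that holds everywhere, so there are no regions and no limits.

Section II states the model and the theorem, and Sections III and IV prove it. Section V derives the two extensions proved in [1], to general piece selection and to network coding. No lemma of [1] is assumed. The only tools are two classical drift criteria, whose short proofs are recalled in the appendix.

Several ideas below come from [1]: the classification into one-club, young, and infected peers; the lower bound (5) on download rates; and the use of a weighted sum of squares of cumulative peer counts. The observation that a peer holding the rare piece uploads it about once for each piece it still lacks appears in [1] and [2], and it motivates the variable $J$ in Section III. Proving transience with a nonnegative supermartingale is a standard method [6], [7]. The contributions here are the particular supermartingale of Section III and the shift and telescoping of Section IV.

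Other related work is as follows. Zhu and Hajek [2] allow peers to arrive with pieces and to linger after finishing, and again prove transience by comparison with a branching system. Norros, Reittu, and Eirola [3] independently found the instability in a related two-piece model, and proved it by coupling with time-inhomogeneous birth and death processes. Later papers, including [4] and [5], use Lyapunov functions to show that protocols which withhold some useful transfers can be stable at all arrival rates. We know of no earlier proof of the instability half of the theorem by a drift calculation alone.

## II. Model formulation and main result

The model is that of [1]. It has an integer parameter $K\ge1$ and positive parameters $\lambda,\mu,U_s$.

- The file consists of pieces $1,\dots,K$. The *type* of a peer is the set of pieces it holds, a proper subset of $\{1,\dots,K\}$.
- The state $\mathbf x=(x_c)$ lists the number of peers of each type $c$. The population is $N=\sum_c x_c$.
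- Empty peers arrive in a Poisson stream of rate $\lambda$.
- The seed, which holds all pieces and is not counted in $N$, contacts a uniformly chosen peer at rate $U_s$. Each peer does the same at rate $\mu$.
- The contacted peer instantly receives one piece, uniform among those that it lacks and the sender holds. If there is no such piece, nothing happens.
- A peer that acquires its $K$th piece departs at once.

Thus, for $x_c\geq 1$ and $i\notin c$, the total rate at which type $c$ peers acquire piece $i$ is

$$
\frac{x_c}{N}\left(\frac{U_s}{K-|c|}+\mu\sum_{s:\,i\in s}\frac{x_s}{|s\setminus c|}\right).
$$

Let $Q$ be the generator of the resulting Markov process, with entries $q(\mathbf x,\mathbf y)$. The *drift* of a function $f$ is $Qf(\mathbf x)=\sum_{\mathbf y\ne\mathbf x}q(\mathbf x,\mathbf y)[f(\mathbf y)-f(\mathbf x)]$.

The process is nonexplosive, because each peer accounts for at most $K+1$ transitions. It is irreducible, because uploads by the seed can empty the system, and arrivals together with such uploads can then build any state. The drift calculations use only the following property of the downloads.

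> **(P)** A given peer is contacted by the seed at rate $U_s/N$ and by each other peer at rate $\mu/N$. It receives one new piece whenever the sender has a piece that it lacks.

**Proposition II.1** (Hajek and Zhu [1], with an explicit bound added in (ii)).

*(i) If $\lambda>U_s$, the process is transient, and from every initial state $N_t\to\infty$ almost surely.*

*(ii) If $\lambda<U_s$, the process is positive recurrent, and its equilibrium distribution $\pi$ satisfies*

$$
E_\pi[N]\le\left(1+\frac{U_s}{\mu}\right)\left[\left(1-\frac{\lambda}{U_s}\right)^{-K}-1\right]<\infty. \tag{1}
$$

The idea for (i) is the following. Suppose nearly all peers lack only piece one. Then $N$ behaves like a random walk with upward rate $\lambda$ and downward rate $U_s$, so $a^{-N}$ tends to decrease when $1<a<\lambda/U_s$. Two things can spoil this. Some peers may hold piece one and upload it, and the peers lacking other pieces may cease to be a small minority. We multiply $a^{-N}$ by an exponential penalty for each danger, and add the two resulting functions.

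For (ii), consider the peers with at most $i$ pieces. If they make up most of the population, they receive most of the seed's uploads. If they do not, many peers have more pieces and can help them. A single elementary inequality covers both situations.

## III. Proof of instability when $\lambda>U_s$

Call pieces $2,\dots,K$ *common*. A peer is in the *one club* if it holds all the common pieces, and is *young* otherwise. A peer holding piece one is *infected*. Every infected peer is young, since it would otherwise have left. A young peer that is not infected is *normal*. Define the following functions of the state:

- $Y$: the number of young peers;
- $I$: the number of infected peers;
- $R$: the number of common pieces a peer lacks, summed over all peers;
- $J$: the same sum, taken over infected peers only.

Then $I\le Y\le R\le KY$. (For $K=1$ all four are zero, and the proof applies unchanged.) The constants are chosen in two steps.

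- Fix $a$ with $1<a<\min\{\lambda/U_s,\,3/2\}$. Then $U_s(a-1)<\lambda(1-a^{-1})$. Also $a-1<1-a^{-2}$, because $a^2<a+1$.
- Put $\alpha=a-1+a^{3K}/m$ and $\beta=(1-1/m)(1-a^{-2})$, where $m\ge3$ is large enough that
$$
\epsilon:=\lambda(1-a^{-1})-\alpha U_s>0\qquad\text{and}\qquad\delta:=\mu(\beta-\alpha)>0 .
$$
The two inequalities in the first step make this possible.

The two exponentials are

$$
G=a^{3J-N},\qquad H=a^{mR-N}.
$$

**Lemma III.1.** *There is a constant $C>0$ such that $F=CG+H$ satisfies $QF\le0$ at every state where $F<1$.*

The lemma implies Proposition II.1(i). Indeed, at the state consisting of $n$ one-club peers, $F=(C+1)a^{-n}$, which is less than one for large $n$. At the empty state, $F=C+1>1$. By the supermartingale bound (Lemma VI.1), the process started with $n$ one-club peers has positive probability of never becoming empty. Being irreducible, it is transient. Each set $\{N\le k\}$ is finite and is therefore eventually left for good, so $N_t\to\infty$ almost surely. It remains to prove the lemma.

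**Proof of Lemma III.1.** Consider a state with $F<1$. Then $H<1$, so $mY\le mR<N$. That is, young peers form less than a fraction $1/m$ of the population. Every transition belongs to one row of the following table.

| Transition | Total rate | $G$ is multiplied by at most | $H$ is multiplied by at most |
|---|---|---|---|
| a peer arrives | $\lambda$ | $a^{-1}$ | $a^{mK}$ |
| a one-club peer gets piece one | $\le U_s+\mu I$ | $a$ | $a$ |
| a normal peer gets piece one | $\le (U_s+\mu I)/m$ | $a^{3K}$ | $1$ |
| an infected peer gets a common piece | $\ge(1-1/m)\mu I$ | $a^{-2}$ | $a^{-2}$ |
| a normal peer gets a common piece | $\ge(1-1/m)\mu(Y-I)$ | $1$ | $a^{-2}$ |

The rates follow from (P). Only the seed and the infected peers can supply piece one, so a given peer receives it at rate at most $(U_s+\mu I)/N$. Each young peer receives common pieces from the one club at rate $\mu(N-Y)/N\ge(1-1/m)\mu$.

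The factors follow from the changes in $(N,J,R)$, which are, row by row,

$$
(1,0,K-1),\quad(-1,0,0),\quad(0,j,0),\quad(0\text{ or }-1,\,-1,\,-1),\quad(0,0,-1),
$$

where $1\le j\le K-1$. The last two rows also use $m\ge3$.

In the table, upper bounds on rates accompany factors that are at least one, and lower bounds accompany factors that are at most one. We may therefore sum the bounds on rate times (factor minus one), which gives

$$
\frac{QG}{G}\le-\lambda(1-a^{-1})+\alpha(U_s+\mu I)-\beta\mu I=-\epsilon-\delta I\le-\epsilon, \tag{2}
$$

$$
\frac{QH}{H}\le\lambda a^{mK}+\alpha(U_s+\mu I)-\beta\mu Y\le A-\delta Y, \tag{3}
$$

where $A=\lambda a^{mK}+\alpha U_s$.

The right side of (3) is positive only if $Y<A/\delta$. In that case $R\le KA/\delta$, so $H\le a^{mKA/\delta}a^{-N}\le a^{mKA/\delta}G$. Hence, whatever the value of $Y$,

$$
QH\le A\,a^{mKA/\delta}\,G. \tag{4}
$$

Take $C=A\,a^{mKA/\delta}/\epsilon$. Then (2) and (4) give $QF=C\,QG+QH\le0$. $\square$

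**Remark III.2.** Neither exponential suffices alone. The function $G$ has negative drift while young peers are a small minority, but $G$ can be small when they are not. The inequality $H<1$ does force them to be a small minority, but $H$ can have positive drift. That happens only when $Y$ is bounded, and then $H$ is at most a constant multiple of $G$. So a large multiple of $G$ absorbs it.

## IV. Proof of stability when $\lambda<U_s$

For $0\le i\le K-1$, let $S_i$ be the number of peers with at most $i$ pieces, and put $S_{-1}=0$. Thus $S_{K-1}=N$, and $n_i=S_i-S_{i-1}$ peers have exactly $i$ pieces. Let

$$
\gamma=\frac{U_s}{\mu},\qquad r=1-\frac{\lambda}{U_s}\in(0,1),
$$

and define

$$
\Phi_i=\frac{(S_i+\gamma)(S_i+\gamma+1)}{2},\qquad V=\sum_{i=0}^{K-1}r^i\,\Phi_i .
$$

**Lemma IV.1.** *At every state, $QV\le U_s\left[(1+\gamma)(1-r^K)-r^KN\right]$.*

Given the lemma, the Foster–Lyapunov criterion (Proposition VI.2) shows that the process is positive recurrent and that $r^KE_\pi[N]\le(1+\gamma)(1-r^K)$. This is Proposition II.1(ii).

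**Proof of Lemma IV.1.** The count $S_i$ increases by one at rate $\lambda$. It decreases by one at rate $D_i$, the total download rate of the peers with exactly $i$ pieces. Each such peer can be helped by the seed and by all $N-S_i$ peers with more than $i$ pieces. So for $N\ge1$, property (P) gives

$$
D_i\ge\frac{n_i}{N}\bigl(U_s+\mu(N-S_i)\bigr)=\frac{\mu n_i}{N}(\gamma+N-S_i). \tag{5}
$$

Since $(\gamma+S_i)(\gamma+N-S_i)\ge\gamma N$, it follows that

$$
(S_i+\gamma)D_i\ge U_sn_i .
$$

This also holds, trivially, when $N=0$. Therefore

$$
\begin{aligned}
Q\Phi_i&=\lambda(S_i+\gamma+1)-(S_i+\gamma)D_i\\
&\le\lambda(1+\gamma)+\lambda S_i-U_s(S_i-S_{i-1})\\
&=\lambda(1+\gamma)+U_s(S_{i-1}-rS_i).
\end{aligned}
$$

Multiply by $r^i$ and sum over $i$. The terms $r^iS_{i-1}-r^{i+1}S_i$ telescope to $-r^KN$, and $\lambda\sum_{i=0}^{K-1}r^i=U_s(1-r^K)$. $\square$

**Remark IV.2.** For $K=1$ the system is an $M/M/1$ queue, and the bound (1) tends to its exact mean $\lambda/(U_s-\lambda)$ as $\mu\to\infty$. The bound grows exponentially in $K$, and no sharpness is claimed in general.

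## V. Generalization and discussion

### A. General piece selection policies

A *useful policy* chooses the transferred piece from among those the sender holds and the receiver lacks, whenever there is one. The distribution of the choice may be any function of the two types and the current state. Rarest first and sequential selection are examples. Under such a policy the process need not be irreducible.

**Proposition V.1** ([1], with the bound (1) added). *Suppose the model of Section II is run with a useful policy.*

*(i) If $\lambda>U_s$, every state is transient and $N_t\to\infty$ almost surely.*

*(ii) If $\lambda<U_s$, the states reachable from the empty state form the only closed communicating class. This class is positive recurrent, its equilibrium distribution satisfies (1), and the mean time to reach the empty state is finite from every state.*

**Proof.** Property (P) still holds, and hence so do Lemmas III.1 and IV.1. The empty state is still reachable from every state, which identifies the unique closed class. Only the uses of irreducibility need attention.

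(i) Starting from the empty state, one peer can arrive and receive $K-1$ pieces from the seed. Label the pieces so that, with positive probability, the remaining one is piece one. Each later arrival can download all the common pieces from the one club. So the state with $n$ one-club peers is reachable from the empty state for every $n$, and the argument of Section III shows that the empty state is transient. It is reachable from every state, so every state is transient, and $N_t\to\infty$ as before.

(ii) Apply Proposition VI.2 on the closed class. For the last assertion, fix a nonempty state $\mathbf x$ and add a transition of rate one from the empty state to $\mathbf x$. This puts $\mathbf x$ in the closed class and does not affect the passage time from $\mathbf x$ to the empty state. The process remains nonexplosive, and $QV$ changes at only one state. Proposition VI.2 applies with a larger constant, so the passage time has finite mean. $\square$

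### B. Network coding

Under random linear coding over $\mathbb F_q$, the type of a peer is a proper subspace of $\mathbb F_q^K$, initially $\{0\}$. Contacts occur as before. The sender transmits a uniformly random vector of its subspace, which for the seed is the whole space. The receiver adjoins the vector to its own subspace, and departs on reaching dimension $K$. Let $\theta=1-1/q$.

**Proposition V.2** ([1], with the explicit bound added). *For the coded system, Proposition II.1 holds with $U_s$ and $\mu$ replaced by $\theta U_s$ and $\theta\mu$. In particular, the process is transient if $\lambda>\theta U_s$, and positive recurrent with finite mean population if $\lambda<\theta U_s$.*

**Proof.** The process is irreducible and nonexplosive for the same reasons as before. If $W'\not\subset W$, a uniform vector of $W'$ lies outside $W$ with probability at least $\theta$, with equality when $W$ is a hyperplane.

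For stability, count dimensions in place of pieces. Then (5) holds with $\theta U_s$ and $\theta\mu$, and the rest of Section IV is unchanged.

For instability, fix a hyperplane $\Lambda$. A peer of type $W$ is in the one club if $W=\Lambda$, young if $W\neq\Lambda$, and infected if $W\not\subset\Lambda$. Define the number of common pieces it lacks to be $K-1-\dim(W\cap\Lambda)$. This is zero in the one club, and lies between $1$ and $K-1$ for a young peer.

Say that a peer *gets piece one* if $W\subset\Lambda$ and it receives a vector outside $\Lambda$. For each uninfected peer this happens at rate $\theta(U_s+\mu I)/N$. It leaves $W\cap\Lambda$ unchanged, and it causes a departure only if $W=\Lambda$.

Say that a peer *gets a common piece* if its subspace grows in any other way. This raises $\dim(W\cap\Lambda)$ by one, and it neither infects nor removes a normal peer. The type of a young peer does not contain $\Lambda$, so such a peer gets common pieces from the one club at rate at least $\theta\mu(N-Y)/N$.

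Thus the table in Section III holds with $\theta U_s$ and $\theta\mu$, and the rest of that section is unchanged. $\square$

### C. The borderline case

Both proofs need a strict inequality: Section III needs a number $a$ between $1$ and $\lambda/U_s$, and Section IV needs $r>0$. They do not address the conjecture in [1] about the case $\lambda=U_s$.

## VI. Appendix

Both criteria below are classical. In each, $X$ is a nonexplosive Markov process on a countable state space with generator $Q$, and each state has a finite, nonzero number of outgoing transitions.

### A. Supermartingale bound

**Lemma VI.1** (see [6], [7]). *Suppose $F\ge0$, and $QF\le0$ at every state where $F<1$. Then the probability that $X$, started at $\mathbf x$, ever visits $\{F\ge1\}$ is at most $F(\mathbf x)$.*

**Proof.** Let $(Z_n)$ be the jump chain of $X$, and let $\tau$ be the first $n$ with $F(Z_n)\ge1$. The hypothesis says that $F(Z_{n\wedge\tau})$ is a nonnegative supermartingale. Hence $P\{\tau\le n\}\le E[F(Z_{n\wedge\tau})]\le F(\mathbf x)$ for all $n$. $\square$

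### B. Foster–Lyapunov criterion

**Proposition VI.2** (see [8]). *Suppose $X$ is irreducible, $V$ and $f$ are nonnegative functions, $\{f\le k\}$ is finite for every $k$, and $QV\le B-f$ for a constant $B\geq 0$. Then $X$ is positive recurrent and $E_\pi[f]\le B$.*

**Proof.** Start $X$ at $\mathbf x$. Apply Dynkin's formula up to the earlier of time $t$ and the $n$th jump, use $V\geq 0$, and let $n\to\infty$. This gives $E\int_0^tf(X_s)\,ds\le V(\mathbf x)+Bt$. By Fatou's lemma, $L=\liminf_{t\to\infty}t^{-1}\int_0^tf(X_s)\,ds$ has mean at most $B$.

By the ergodic theorem [9, Section 3.8], the fraction of time spent in a state $\mathbf y$ converges almost surely to $\pi(\mathbf y)$ if $X$ is positive recurrent, and to zero otherwise. The second alternative would give $L=\infty$, since the sets $\{f\le k\}$ are finite. So $X$ is positive recurrent, and $E_\pi[f]\le L$ almost surely. Taking expectations completes the proof. $\square$
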